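\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{cor}{Corollary}
\newtheorem*{prop}{Proposition}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Es}{\mathbb E}
\newcommand{\Zs}{\mathbb Z}

\title{Dimension limits for peaks-over-threshold inference by score matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient score allows Pareto processes to be fitted at thousands of locations, and relies on a weight function for protection against non-extreme values. We study the limits of this protection for Brown--Resnick data with known margins and semi-variogram $(|h|/\tau)^\kappa$ on expanding square grids. Take the standard weights, the sum risk functional, high thresholds and a known shape $\kappa<4/3$. Then, apart from a discrete set of values of $\tau$, the largest grid on which $N$ replicates give a consistent estimate has asymptotically $\tau^2(\log N)^{2/\kappa}/2$ locations. On grids that outgrow every power of $\log N$, marginal weights vanishing below the threshold $u$ restore consistency, but leave a bias of exact order $(\log u)^{-2/\kappa}$ whose constant does not depend on the weight. On such grids we also construct two fields with the same extremes such that no weights computed from censored data, and vanishing at low sites and near the edge, attain a polynomial rate for both. A pairwise score does attain one.
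\end{abstract}

\section{Introduction}

Likelihood inference for spatial threshold exceedances involves high-dimensional integrals, particularly if non-extreme components are censored \citep{WT}. \citet{FD} avoid these integrals by using the gradient score \citep{H05,H07}, and replace censoring by a weight function. They state a central limit theorem for a fixed set of locations, report simulations from max-stable Brown--Resnick processes at up to $300$ locations, and fit rainfall at $3600$ locations. They recommend the method for large grids because of its low cost and its robustness, and suggest that better weights would make it more robust still. The purpose of this paper is to determine how large the grid can be, and how much can be gained by changing the weights.

It is known from simulation that low components bias uncensored estimators \citep{EMKS,HDG}, and \citet{HS} reduce this bias in fixed dimension by clipping. The closest theory for score matching is due to \citet{LO}. Their consistency theorem allows data from the domain of attraction but keeps the dimension fixed, while their high-dimensional bounds assume that the limiting model holds exactly. High-dimensional results in the domain of attraction are available for statistics built from low-dimensional margins \citep{ELV,BCEV}. Closest in spirit is \citet{W15}, who relates dimension to block size for likelihoods that use the occurrence times of maxima. We know of no earlier result that gives the admissible dimension for the gradient score, or that bounds its robustness over a class of weights.

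We take the data-generating process used in the robustness study of \citet{FD}, with known margins, and let the grid expand at fixed spacing. Three results follow.

First, consider the standard weights with the sum risk functional, a high threshold and shape $\kappa<4/3$. We find the limit of the scale estimator. Except for isolated parameter values, it is correct if and only if the semi-variogram across the grid is asymptotically at most the logarithm of the threshold.

Second, on much larger grids, all bounded smooth marginal weights that vanish below the threshold produce the same leading bias, which is logarithmic in the threshold. For known shape, the order of this bias is squared by letting each weight depend on a neighbouring site.

Third, on the same grids and even for known shape, the worst-case error remains logarithmic for arbitrary weights computed from censored data, provided that they vanish at low sites and near the edge. The obstacle is that a weight decides which sites are predicted from the others, but not which sites are used to predict them.

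Section~\ref{sec:model} describes the model and the score. Section~\ref{sec:results} states the results, and Section~\ref{sec:numbers} relates them to the examples of \citet{FD}. The proofs are in the appendices.

\section{Exceedances on a grid}\label{sec:model}

\subsection{Brown--Resnick fields}

Let $W$ be a centred Gaussian field on $\Zs^2$ with $\mathrm{var}(W_i-W_j)=2\gamma(i-j)$, where
\[
\gamma(h)=(|h|/\tau)^\kappa=|h|^\kappa/\beta,\qquad 0<\kappa<2,\quad \beta=\tau^\kappa>0,
\]
and write $\theta=(\beta,\kappa)$. Put $V^k_j=\exp\{W_j-W_k-\gamma(j-k)\}$. The exponent measure $\nu$ satisfies, for every site $k$ and every measurable $G\geq0$,
\begin{equation}\label{eq:nu}
\int G\,d\nu=\int_0^\infty \Es\{G(xV^k)\}\,x^{-2}dx .
\end{equation}
The Brown--Resnick field $X$ is the pointwise maximum of a Poisson process with intensity $\nu$. It is stationary, with unit Fr\'echet margins \citep{KSH,DEO}. We write $Z=\log X$.

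We observe $N$ independent copies of $X$ on $S=\{1,\dots,L\}^2$, so there are $I=L^2$ locations and $n=NI$ values in all. The parameter $\theta$ is fixed. For a threshold $u$, let
\[
\ell=\log u,\qquad R=\tau\ell^{1/\kappa}.
\]
The semi-variogram equals $\ell$ at distance $R$, so an event of height $u$ falls to the ordinary level of the field at about this distance from its centre.

\subsection{The gradient score}

Call a vector whose entries sum to zero a contrast, and let $\Gamma=(|i-j|^\kappa)_{i,j\in S}$. Let $Q=Q(\kappa)$ be the symmetric matrix that annihilates constants and satisfies $-Q\Gamma v=v$ for all contrasts $v$. Then $\beta Q$ is the H\"usler--Reiss precision matrix \citep{HES}. If $1_k$ is the indicator of site $k$, the vector $p=1_k+Q\Gamma1_k$ does not depend on $k$. By \eqref{eq:nu}, the intensity of $z=\log x$ on $S$ is proportional to $\exp(-\beta z^TQz/2-p^Tz)$.

Write the weight functions of \citet{FD} as $w_i(x)^2=x_i^2a_i(z)$, and let $a_i'=\partial a_i/\partial z_i$. Up to terms free of $\theta$, their score is
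\begin{equation}\label{eq:score}
\delta(\theta,z)=\sum_{i\in S}\left\{a_i\left(\tfrac12e_i^2-\beta Q_{ii}\right)-a_i'e_i\right\},\qquad e=\beta Qz+p .
\end{equation}
The weights vanish outside the exceedance region. The total score, which is to be minimized, is the sum of \eqref{eq:score} over the replicates. Its derivative in $\beta$ is $\beta A-B$, where
\begin{equation}\label{eq:AB}
A=\sum a_i(Qz)_i^2,\qquad B=\sum\left\{a_iQ_{ii}+(a_i'-a_ip_i)(Qz)_i\right\},
\end{equation}
and the sums run over sites and replicates. For a given shape, the estimator of $\beta$ is therefore $\widehat\beta(\kappa)=B/A$.

We shall need the analogue of $Q$ on the whole lattice. Let $\langle\cdot\rangle$ denote the average over $\omega\in[-\pi,\pi]^2$, and put
\[
f(\omega)=c_\kappa\sum_{k\in\Zs^2}|\omega+2\pi k|^{-2-\kappa},\qquad g=1/f,\qquad q_h=\langle g\cos(h^T\omega)\rangle ,
\]
where $c_\kappa>0$ is such that $\langle\{1-\cos(h^T\omega)\}f\rangle=|h|^\kappa$. The kernel $q$ is symmetric and sums to zero. We write $(q*v)_i=\sum_hq_hv_{i+h}$.

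\section{Limits of gradient score inference}\label{sec:results}

\subsection{The standard weights}

The weights $w^1$ of \citet{FD}, with the risk functional of their simulations, correspond to
\begin{equation}\label{eq:w1}
a_i=\Lambda\{r(x)/u\},\qquad r(x)=\sum_{j\in S}x_j,\qquad \Lambda(s)=(1-e^{1-s})_+^2 .
\end{equation}
We read the exponent in their definition as $-(r-1)$, so that the weight vanishes on the boundary of the exceedance region. Call $u$ admissible if $u\geq I^4$ and $n/u\to\infty$. The first condition ensures that an exceedance is caused by a single event, and the second that the number of exceedances diverges.

Let $F$ be the distribution function of the distance between two independent uniform points of the unit square, and put
\[
\rho(\theta)=\beta\,\Es\{(q*Z)_0^2\}/q_0 .
\]
This ratio compares the roughness of the max-stable field at ordinary levels with that of a single extreme event.

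\begin{theorem}\label{th:1}
Let $\kappa<4/3$ and use the weights \eqref{eq:w1} with an admissible threshold. Suppose that $L\to\infty$ and $R/L\to t\in[0,\infty)$. If $\widehat\kappa\to\kappa$ in probability, for example if $\widehat\kappa=\kappa$, then
\[
\beta/\widehat\beta(\widehat\kappa)\to F(t)+\{1-F(t)\}\rho(\theta)
\]
in probability. For each $\kappa$, the set $\{\beta:\rho(\beta,\kappa)=1\}$ has no accumulation point in $[0,\infty)$.
\end{theorem}

Thus, if $\rho(\theta)\neq1$, the estimator is consistent exactly when $t\geq\sqrt2$. As the threshold is limited by the sample size, so is the grid.

\begin{cor}
Let $\kappa<4/3$, $\rho(\theta)\neq1$ and $N,L\to\infty$, use the weights \eqref{eq:w1}, and put
\[
I_N=\tfrac12\tau^2(\log N)^{2/\kappa}.
\]
If $\limsup I/I_N\leq1$, then $\widehat\beta(\kappa)$ is consistent for some admissible threshold. If $\liminf I/I_N>1$, then for every admissible threshold $\widehat\beta(\kappa)$ is inconsistent, and so is every sequence of stationary points of the total score in $(\beta,\kappa)$.
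\end{cor}

\subsection{Weights that vanish below the threshold}

The weights \eqref{eq:w1} treat all sites of an exceedance alike. The natural remedy is to give no weight to low sites. From now on we consider grids for which
\begin{equation}\label{eq:growth}
n\to\infty,\qquad \log L/\log\log n\to\infty .
\end{equation}
This allows $N$ to be fixed, or to be any power of $L$. Let $a\geq0$ be a continuously differentiable function that vanishes on $(-\infty,0]$ but not everywhere, with $a$ and $a'$ bounded. Define
\[
\epsilon_u=\frac{\kappa(\kappa+2)}{4\pi\tau^2(\log u)^{2/\kappa}},\qquad s=\nabla_\theta\log(\beta g),\qquad \mu=\langle s\rangle,\qquad H=\langle\beta g\,ss^T\rangle+\mu\mu^T .
\]
The first component of $s$ is $1/\beta$ and the second is unbounded near $\omega=0$, so $\mu\neq0$ and $H$ is positive definite.

\begin{theorem}\label{th:2}
Let $0<\kappa<2$, assume \eqref{eq:growth}, and let $u\to\infty$ with $u\leq n^{1-\alpha}$ for some $\alpha>0$.

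(a) Let $a_i=a(z_i-\ell)$. The total score has a consistent sequence of local minimizers, and every consistent sequence $\widehat\theta$ of stationary points satisfies
\[
\widehat\theta-\theta=-\epsilon_u\{H^{-1}\mu+o_p(1)\}.
\]
If $\kappa$ is known, then $\widehat\beta(\kappa)/\beta-1=-\epsilon_u\{1+o_p(1)\}/(1+\beta q_0)$.

(b) Let $a_i=a(z_{i+(1,0)}-\ell)$, with $a_i=0$ if $i+(1,0)\notin S$. If $\kappa$ is known, then
\[
\widehat\beta(\kappa)/\beta-1=-\epsilon_u^2\{1+o_p(1)\}/(\beta q_0).
\]
\end{theorem}

The function $a$ does not appear in these expansions, so nothing is gained to leading order by tuning it. In part (a) the number of marginal exceedances is at least of order $n^\alpha$, yet the error is at least of order $(\log n)^{-2/\kappa}$.

\subsection{Arbitrary weights based on censored data}

Part (b) of Theorem~\ref{th:2} shows that more general weights can improve the rate, so one might hope to reach a polynomial rate in this way. We now give an example that prevents this.

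Fix $b>1$, such as the marginal median $1/\log2$. Let $U$ and $U_j$ $(j\in\Zs^2)$ be independent of each other and of $X$, with the law of $X_0$ given $X_0\leq b$. Define
\[
X^{(0)}_j=\begin{cases}X_j,&X_j>b,\\U_j,&X_j\leq b,\end{cases}\qquad\qquad
X^{(1)}_j=\begin{cases}X_j,&X_j>b,\\U,&X_j\leq b.\end{cases}
\]
Both fields are stationary with unit Fr\'echet margins. They agree with $X$ above the fixed level $b$, so their finite-dimensional distributions are regularly varying with the same limit as those of $X$. Let $\widehat\beta^{(k)}$ denote $\widehat\beta(\kappa)$ computed from $N$ independent copies of $X^{(k)}$, and let $d_i$ be the distance from $i$ to $\Zs^2\setminus S$.

\begin{theorem}\label{th:3}
Let $0<\kappa<2$ be known, assume \eqref{eq:growth}, and fix $\alpha>0$. For each site and replicate, let $a_i\geq0$ and $a_i'$ in \eqref{eq:AB} be any measurable functions of the whole sample censored below at $b$. Suppose that, with probability tending to one, $a_i=0$ whenever $X_i\leq n^\alpha$ or $d_i<L^{1/2}$. Then for every sequence $\eta_n\to0$,
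\[
\liminf_{n\to\infty}\ \max_{k=0,1}\ \Prob\left\{|\widehat\beta^{(k)}-\beta|>\eta_n(\log n)^{-3-4/\kappa}\right\}\geq\tfrac12,
\]
where an undefined estimate counts as an infinite error.
\end{theorem}

The weights here may depend on $n$, on a censored likelihood fit, or on the true $\theta$, and no smoothness is required. The slow rate is not due to any lack of information in the data, as the following comparison shows.

For each $h\in\{(1,0),(2,0)\}$, sum the two-site version of \eqref{eq:score} over all replicates and all pairs $(i,i+h)$ in $S$. Take both weights equal to $a(z_i-\ell)a(z_{i+h}-\ell)$, where $a$ now also has compact support. Minimize over $1/\gamma(h)$, and solve for $\theta$.

\begin{prop}
If $L\geq3$, $n\to\infty$ and $u=n^{1/3}$, this pairwise estimator has error $O_p\{n^{-1/3}(\log n)^{1/\kappa}\}$ under each of $X$, $X^{(0)}$ and $X^{(1)}$.
\end{prop}

Polynomial rates for pairwise methods are familiar \citep[e.g.,][]{BDKS}, and we include this one only for comparison.

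\section{Size of the effects}\label{sec:numbers}

Theorem~\ref{th:1} suggests comparing the semi-variogram across the domain with $\log u$, which for admissible thresholds is less than $\log n$. In the simulations of \citet{FD}, $\log n\leq15$, while the semi-variogram along the diagonal is about $4$, $28$ and $95$ for $\kappa=0.5$, $1$ and $1.3$. The last two cases lie well beyond the limit, which accords with their report that bias grows with $\kappa$.

For their Florida rainfall data, $\log n\approx19$. Ignoring the slight anisotropy, the fitted semi-variogram along the diagonal is about $5$ for accumulated rainfall and $40$ for local maxima. Those data are not max-stable and the risk functionals differ from \eqref{eq:w1}, so the theorem does not apply to them directly. It does suggest that ordinary rainfall may have had a substantial influence on the second fit.

The bias in Theorem~\ref{th:2} is much smaller when events cover many cells. With the parameters of the second fit and $u=1000$, the radius $R$ is about $13$ cells and $\epsilon_u\approx10^{-3}$. Marginal weights should therefore be a large practical improvement on \eqref{eq:w1}, although further data will do little to reduce the bias that remains.

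\section{Discussion}

On expanding grids the gradient score meets a statistical limit that is separate from its computational cost. Under the conditions of the Corollary, the standard weights support only a polylogarithmic number of locations. Within the classes of Theorems~\ref{th:2} and~\ref{th:3}, reweighting can restore consistency and change the power of the logarithm, but cannot guarantee a polynomial rate. Replacing the full score by a sum of pairwise scores does so.

The restriction $\kappa<4/3$ in Theorem~\ref{th:1} arises from our bound on the rim of an event, and we do not know the limit for larger shapes. We have not found the best power of the logarithm: Theorem~\ref{th:2}(b) attains $4/\kappa$ for $X$, while Theorem~\ref{th:3} excludes powers above $3+4/\kappa$ for the two modified fields. The latter theorem does not cover weights that use the low values or that are positive near the edge. Estimated margins and infill asymptotics are not treated.

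\appendix

\section{The precision matrix}

Throughout, $c$ and $C$ are positive constants that may change from line to line, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_m$ is the $L^m$ norm of a random variable. In this appendix $\partial$ denotes differentiation in $\kappa$, we take $L\geq3$, and the bounds are uniform for $\kappa$ in compact subintervals of $(0,2)$. The study of lattice precision matrices through reciprocal spectral densities is standard; see, for example, \citet{G}.

\begin{lemma}\label{l:q}
For $h\neq0$ and $j\geq0$ we have $|q_h|\leq C|h|^{-4-\kappa}$ and $|\partial^jq_h|\leq C_j|h|^{-4}$. Moreover,
\[
q_h\sim\frac{(\kappa+2)^2}{4\pi^2}|h|^{-4-\kappa},\qquad |h|\to\infty .
\]
\end{lemma}

\begin{proof}
Suppose that a periodic function is smooth away from the origin, and that for some $\lambda>0$ its derivatives of each order $m$ are $O(|\omega|^{\lambda-m})$. Split it by a smooth dyadic partition of unity. By integration by parts, the piece at scale $\sigma$ has Fourier coefficients $O\{\sigma^{\lambda+2}(1+\sigma|h|)^{-m}\}$ for every $m$. The coefficients of the function are therefore $O(|h|^{-2-\lambda})$.

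Near the origin, $g=c_\kappa^{-1}|\omega|^{2+\kappa}/\{1+|\omega|^{2+\kappa}f_0(\omega)\}$ with $f_0$ smooth in $(\omega,\kappa)$. The two bounds follow on taking $\lambda=2+\kappa$ for $g$ and $\lambda=2$ for $\partial^jg$. After subtracting from $g$ a smoothly truncated copy of $c_\kappa^{-1}|\omega|^{2+\kappa}$ we may take $\lambda=4+2\kappa$, so this copy determines the asymptotics.

Away from the origin, the planar Fourier transform of $|\cdot|^\lambda$ is $C(\lambda)|\cdot|^{-2-\lambda}$, where $C(\lambda)=2^{\lambda+2}\pi\Gamma(1+\lambda/2)/\Gamma(-\lambda/2)$ and $\Gamma(\cdot)$ is the gamma function. Smooth truncation changes it by a rapidly decreasing term. Since $c_\kappa=-C(\kappa)$ and $C(\kappa+2)=-(\kappa+2)^2C(\kappa)$, the result follows.
\end{proof}

Extend $Q$ by zero outside $S$, and for $i\in S$ let $E_i=(Q_{ij}-q_{j-i})_{j\in\Zs^2}$. Write $\nabla v$ and $\Delta v$ for the lattice gradient and Laplacian.

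\begin{lemma}\label{l:Q}
(a) We have $\|Q\|\leq C$, and for finitely supported $v$ on $\Zs^2$,
\[
\|Qv\|^2\leq Cv^TQv\leq C\|\nabla v\|^{2-\kappa}\|\Delta v\|^\kappa\leq C\|\nabla v\|^2 .
\]
(b) We have $\|E_i\|\leq Cd_i^{-2-\kappa/2}$ and $\|\partial^jE_i\|\leq C_jd_i^{-1}(\log L)^j$.

\noindent(c) We have $\|\partial^jp\|\leq C_jL^{\kappa/2}(\log L)^j$.
\end{lemma}

\begin{proof}
Let $\widehat v$ denote the Fourier series of $v$, and let $\Sigma$ be the inner product with $\Sigma(v,v)=\langle|\widehat v|^2f\rangle$. As $f$ is bounded below, $\|v\|^2\leq C\Sigma(v,v)$. For contrasts on $S$ we have $\Sigma(v,v)=-v^T\Gamma v$, and on this space $Q$ is the inverse of $\Sigma$. Hence $\|Q\|\leq C$.

Taking the supremum over contrasts $y$ on $S$, the Cauchy--Schwarz inequality gives
\[
v^TQv=\sup_y\frac{(y^Tv)^2}{\Sigma(y,y)}\leq\langle g|\widehat v|^2\rangle .
\]
Part (a) follows from $g\leq C|\omega|^{2+\kappa}$ and H\"older's inequality.

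For every contrast $y$ on $S$, $\Sigma(Q1_i,y)=y_i=\Sigma(q_{\cdot-i},y)$. Thus $Q1_i$ is the $\Sigma$-orthogonal projection of $q_{\cdot-i}$ on these contrasts. Subtracting $\sum_{|h|\geq d_i}q_h(1_{i+h}-1_i)$ from $q_{\cdot-i}$ gives one such contrast, so
\[
\Sigma(E_i,E_i)^{1/2}\leq\sum_{|h|\geq d_i}|q_h|(2|h|^\kappa)^{1/2}\leq Cd_i^{-2-\kappa/2}.
\]
This is the first bound in (b).

Next, $|\partial^jf|\leq C(1+|\log|\omega||)^jf$, and $|\widehat y(\omega)|\leq CL^2|\omega|\,\|y\|$ for contrasts on $S$. Splitting the integral at $|\omega|=L^{-M}$, with $M$ a large constant, gives $|\partial^j\Sigma(y,y)|\leq C(\log L)^j\Sigma(y,y)$. Differentiating the inverse, we obtain, on the space of contrasts,
\begin{equation}\label{eq:dQ}
\|\Sigma^{1/2}(\partial^jQ)\Sigma^{1/2}\|\leq C(\log L)^j .
\end{equation}
Hence $\|\partial^{2j}E_i\|\leq C(\log L)^{2j}$. The Landau--Kolmogorov inequality on an interval, applied between orders $0$ and $2j$, completes (b).

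For (c), a smooth dyadic partition writes $\partial^j\Gamma1_k$ on $S$ as a sum of functions $v$ supported at distances of order $\sigma=1,2,4,\dots,O(L)$ from $k$. These satisfy $\|\nabla v\|\leq C\sigma^\kappa(\log L)^j$ and $\|\Delta v\|\leq C\sigma^{\kappa-1}(\log L)^j$. By (a), $\|Q^{1/2}v\|\leq C\sigma^{\kappa/2}(\log L)^j$. Sum over $\sigma$, and apply \eqref{eq:dQ} and the product rule to $p=1_k+Q\Gamma1_k$.
\end{proof}

\section{Properties of the Brown--Resnick field}

Let $X'$ be a copy of $X$ independent of $W$, and let $Z'=\log X'$. Applying the Mecke formula to the Poisson point that attains the maximum at $k$ gives the extremal function representation \citep{DEO},
\begin{equation}\label{eq:mecke}
\Es G(X)=\int_0^\infty\Es\{G(xV^k\vee X')1(X'_k<x)\}\,x^{-2}dx .
\end{equation}
For $x\geq1$ the indicator has mean at least $e^{-1}$. Thus, given $X_k=x$, expectations of non-negative functionals are at most $e$ times those under $xV^k\vee X'$. An increment of the maximum of two fields is bounded in absolute value by the larger of their absolute increments. Hence, conditionally on $X_k=x\geq1$,
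\begin{equation}\label{eq:inc}
\|Z_j-Z_i\|_m\leq C_m(1+|j-k|+|i-k|)^\kappa .
\end{equation}

\citet[Corollary 2.2]{DE} bound the absolute regularity coefficient of a simple max-stable field between disjoint countable sets $S_1$ and $S_2$ by $4\sum_{i\in S_1}\sum_{j\in S_2}(2-\vartheta_{ij})$, where $\vartheta_{ij}$ is the extremal coefficient. Here
\begin{equation}\label{eq:chi}
2-\vartheta_{ij}=\Es\min(1,V^i_j)\leq\Es\{(V_j^i)^{1/2}\}=e^{-\gamma(i-j)/4}.
\end{equation}
So $X$ is mixing, and by Davydov's inequality any functions $Y_1$, $Y_2$ of its restrictions to $S_1$, $S_2$ satisfy
\begin{equation}\label{eq:mix}
|\mathrm{cov}(Y_1,Y_2)|\leq C\|Y_1\|_4\|Y_2\|_4\Big\{\sum_{i\in S_1}\sum_{j\in S_2}e^{-\gamma(i-j)/4}\Big\}^{1/2}.
\end{equation}
In particular, $Z$ has summable covariances, so $\|v^TZ'\|_2\leq C\|v\|$ for summable contrasts $v$.

Now write $\log(xV^k\vee X')=Z'+(\log x+\log V^k-Z')_+$. In the second term, the sites with $\gamma(j-k)\leq2\log x$ contribute at most $C(1+\log x)^{2+2/\kappa}$ to the expected squared norm. The other sites contribute $O(1)$, by Gaussian and Gumbel tail bounds. Therefore, conditionally on $X_k=x\geq1$,
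\begin{equation}\label{eq:contrast}
\|v^TZ\|_2\leq C(1+\log x)^{1+1/\kappa}\|v\| .
\end{equation}

\section{Proofs of Theorem \ref{th:1} and the Corollary}

Choose deterministic intervals $\mathcal K_L$ that shrink to $\kappa$ and contain $\widehat\kappa$ with probability tending to one. Let $T(\kappa')=\|Q(\kappa')z\|^2/I$, and let $T^+$ and $T^-$ be its supremum and infimum over $\mathcal K_L$.

\subsection{One event on an independent background}

Let $K$ be uniform on $S$ and let $P$ be unit Pareto, with $K,P,W,X'$ independent. Inserting $1=\sum_{k\in S}\varphi_k/r(\varphi)$ into \eqref{eq:nu} shows that $\nu(r>x)=I/x$, and that the restriction of $\nu$ to $\{r>u/2\}$ is $2I/u$ times the law of
\[
\varphi=(uP/2)V^K/r(V^K).
\]
Let $\pi_k$ be the proportion of sites of $S$ within distance $R$ of $k$, and put $T_k=(q_0/\beta)\{\pi_k+(1-\pi_k)\rho(\theta)\}$. We first prove that, for $z=\log(\varphi\vee X')$,
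\begin{equation}\label{eq:claim}
\Es|T^\pm-T_K|\to0 .
\end{equation}
Condition on $K=k$. All bounds below are uniform in $k$. Note that $R=O(L)$, and so $\ell=o(I)$.

\emph{Step 1: removing the mean profile.} Write $\gamma_j=\gamma(j-k)$. Then $z_j=\max(\ell-\gamma_j+\zeta_j,Z'_j)$, where
\[
\zeta_j=W_j-W_k+\log(P/2)-\log r(V^k).
\]
We have $r(V^k)\geq1$ and $\Es\{r(V^k)^{1/2}\}\leq\sum_he^{-\gamma(h)/4}<\infty$. Hence $\|\zeta_j\|_m\leq C_m(1+\gamma_j)^{1/2}$ for every $m$.

Let $\psi_j=(\ell-\gamma_j)_+$. Direct summation gives $\|\nabla\psi\|^2=O(R^{2\kappa})$. If $\kappa\geq1$ it also gives $\|\Delta\psi\|^2=O(R^{2\kappa-1})$, the main contribution coming from the $O(R)$ sites next to the circle of radius $R$. By Lemma~\ref{l:Q}(a), $\|Q(\kappa')\psi\|^2$ is $O(R^{2\kappa})$ if $\kappa<1$, and $O(R^{2\kappa-\kappa'/2})$ otherwise. Since $\kappa<4/3$, it is $o(I)$ uniformly on $\mathcal K_L$.

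\emph{Step 2: the rim.} Fix a small $\alpha>0$. Call $j$ inner if $\gamma_j<\ell-\ell^{1/2+\alpha}$, outer if $\gamma_j>\ell+\ell^{1/2+\alpha}$, and a rim site otherwise. Let $y_j$ equal $\zeta_j$, $Z'_j$ and $z_j-\psi_j$ in these three cases. Off the rim,
\[
|z_j-\psi_j-y_j|\leq(|\zeta_j-Z'_j|-|\gamma_j-\ell|)_+,\qquad |\gamma_j-\ell|\geq c\max(\gamma_j,\ell)^{1/2+\alpha}.
\]
Markov's inequality with a high moment therefore gives $\Es\|z-\psi-y\|^2\to0$, where the norm is over $\Zs^2$. On the rim $|y_j|\leq|\zeta_j|+|Z'_j|$, so $\Es y_j^2\leq C\ell$ for all $j$.

Along an edge joining two inner sites or two outer sites, the increment of $y$ has bounded mean square. There are $O(R^{2-\kappa/2+\kappa\alpha})$ other edges. On each of them the increment of $z-\psi$ has mean square $O(1+R^{2\kappa-2})$. Their total contribution is $o(R^2)$ for small $\alpha$, again because $\kappa<4/3$. Thus, uniformly over sets of edges $\mathcal E$,
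\begin{equation}\label{eq:edges}
\sum_{\mathcal E}\Es(\nabla y)^2\leq C|\mathcal E|+o(I).
\end{equation}

\emph{Step 3: localization.} Fix a small $\eta>0$. Let $S_1$ consist of the sites of $S$ within distance $R$ of $k$, and let $S_2=S\setminus S_1$. For $m=1,2$ put
\[
\chi_m(j)=\min\left[1,\{\mathrm{dist}(j,\Zs^2\setminus S_m)/(\eta L)-1\}_+\right],
\]
and let $\chi(j)=\{1-\mathrm{dist}(j,S)/(\eta L)\}_+-\chi_1(j)-\chi_2(j)$. These three functions sum to one on $S$, and $\chi$ is supported on $O(\eta I)$ sites. By \eqref{eq:edges},
\[
\Es\|\nabla(\chi y)\|^2\leq C\eta I+o(I)+C\ell/\eta=C\eta I+o(I).
\]
By Lemma~\ref{l:Q}(a), the same bound holds for $\Es\sup_{\mathcal K_L}\|Q(\kappa')(\chi y)\|^2$.

The rim has width $o(L)$. For large $L$, therefore, $v=(\chi_1+\chi_2)y$ equals $\chi_1\zeta+\chi_2Z'$. We approximate $Q(\kappa')v$ on $S$ in three stages, each with a pathwise bound that is uniform on $\mathcal K_L$.

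First, by Lemma~\ref{l:Q}(b) and symmetry, replacing it by $q(\kappa')*v$ causes an error of norm at most $C(\eta L)^{-2}\sum_j|v_j|$. This has mean square $O(\ell)$.

Second, by Lemma~\ref{l:q}, moving $\chi_1$ and $\chi_2$ outside the convolution changes coordinate $i\in S$ by at most
\[
C(\eta L)^{-1}\sum_{h\neq0}|h|^{-3}(|\zeta_{i+h}|+|Z'_{i+h}|),
\]
which has $L^2$ norm $O(L^{\kappa/2-1})$.

Third, $q*\zeta=q*W$, and by the same lemma replacing $\kappa'$ by $\kappa$ changes each coordinate by $o(1)$ in $L^2$. Altogether,
\[
\Es\sup_{\kappa'\in\mathcal K_L}\|Q(\kappa')z-\chi_1(q*W)-\chi_2(q*Z')\|^2\leq C\eta I+o(I).
\]

The field $q*W$ is stationary Gaussian with spectral density $g/\beta$, so it is ergodic, with variance $q_0/\beta$. The field $q*Z'$ is ergodic, with mean square $\rho(\theta)q_0/\beta$. The functions $\chi_1$ and $\chi_2$ have disjoint supports and are asymptotically constant on blocks of any fixed size. The mean ergodic theorem on such blocks gives $\limsup\Es|T^\pm-T_K|\leq C\eta^{1/2}$. Letting $\eta\to0$ proves \eqref{eq:claim}.

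\subsection{Exceedances of the max-stable field}

Let $\mathcal A$ be the event that exactly one Poisson point has $r>u/2$. Suppose that $r(X)>u$ and $\mathcal A$ fails. Then some point with $r>u/I$ can be removed so that the maximum of the remaining points still has $r>u/2$. This is clear if two points have $r>u/2$; if none has, remove the point that attains $\max_SX$. Since $\Prob\{r(X')>x\}\leq I^2/x$, the Mecke formula gives
\[
\Prob\{r(X)>u,\ \mathcal A^c\}\leq2I^4/u^2\leq2Iu^{-5/4}.
\]
For $z=Z$, the bound $T^+\leq CI^{-1}\sum_SZ_i^2$ shows that all moments of $T^+$ are bounded. By H\"older's inequality, the expectation of $1+T^+$ on the last event is $o(I/u)$.

On $\mathcal A$, the Mecke formula gives
\[
\Es\{G(X)1_{\mathcal A}\}=(2I/u)\,\Es\{G(\varphi\vee X')1_{\mathcal A'}\},
\]
where $\mathcal A'$ is the event that no point of $X'$ has $r>u/2$. Here $\Prob(\mathcal A')\to1$, and $r(\varphi\vee X')/u-P/2\to0$ in probability. Also $\Es\pi_K\to F(t)$, and $P$ is independent of $K$. Put $\lambda=2\Es\Lambda(P/2)>0$ and $T_\infty=(q_0/\beta)[F(t)+\{1-F(t)\}\rho(\theta)]$. By \eqref{eq:claim}, one observation of $X$ satisfies
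\[
(u/I)\Es\Lambda\to\lambda,\qquad (u/I)\Es(\Lambda T^\pm)\to\lambda T_\infty,\qquad (u/I)\Es\{(1+T^+)1(r>u)\}=O(1).
\]
Moreover, $(u/I)\Es(\Lambda T^+-M)_+\to0$ for a sufficiently large constant $M$. After truncation at $M$, the sums over replicates, multiplied by $u/n$, have variance $O(u/n)$. Hence $(u/n)\sum\Lambda\to\lambda$ and $(u/n)\sum\Lambda T^\pm\to\lambda T_\infty$ in probability.

Now $A=I\sum\Lambda T$. Since $\sum_i|a_i'|\leq\sup_xx\Lambda'(x)\leq2$, the contribution of a replicate to $B$ differs from $\Lambda\,\mathrm{tr}\,Q$ by at most $(\|p\|+2)(IT^+)^{1/2}1(r>u)$. By Lemma~\ref{l:Q}, $\|p\|=o(L)$ and $\mathrm{tr}\,Q/I\to q_0$, uniformly on $\mathcal K_L$. Therefore $A/B\to T_\infty/q_0$ in probability, uniformly on $\mathcal K_L$, which is the asserted limit.

\subsection{The exceptional set}

For two distinct sites with semi-variogram value $\gamma$, Hoeffding's covariance identity gives the classical formula
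\[
\mathrm{cov}(Z_i,Z_j)=-\int_{\mathbb R}\log\{1-M_\gamma(w)\}\,dw,\qquad M_\gamma(w)=\frac{\Es\min(e^w,V_j^i)}{1+e^w}.
\]
Inserting the log-normal density yields
\[
M_\gamma(w)=\frac{e^{-\gamma/4}}{2\cosh(w/2)}\int_{\mathbb R}e^{-|x-w|/2}\,\frac{e^{-x^2/(4\gamma)}}{(4\pi\gamma)^{1/2}}\,dx .
\]
This is analytic in the sector $|\arg\gamma|<\pi/3$. There the Gaussian factor has absolute integral at most $\sqrt2$, so $|M_\gamma(w)|\leq2^{-1/2}/\cosh(w/2)$. The covariance thus extends to a bounded analytic function on the sector.

As $q$ is summable, $\Es\{(q*Z)_0^2\}=\sum_{i,j}q_iq_j\,\mathrm{cov}(Z_i,Z_j)$ is bounded and analytic in $\beta>0$. Hence $\rho$ is analytic in $\beta$ and tends to zero as $\beta\to0$. The solutions of $\rho=1$ cannot then accumulate in $[0,\infty)$. This completes the proof of Theorem~\ref{th:1}.

\subsection{Proof of the Corollary}

If $\limsup I/I_N\leq1$, take $\ell=\min\{\log N,(\sqrt2L/\tau)^\kappa\}$. Then $R/L\to\sqrt2$ and $n/u\geq I$. The threshold is eventually admissible, and $F(\sqrt2)=1$.

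Now let $\liminf I/I_N>1$. Admissibility gives $\ell\leq\log N+\log I\leq\log N+\ell/4$ eventually, so $R/L$ is bounded. Pass to a subsequence along which $R/L\to t$. If $t>0$, then $\log I=o(\ell)$, so $\ell\leq\{1+o(1)\}\log N$ and $t^2\leq2\limsup I_N/I<2$. In all cases $F(t)<1$, and the limit in Theorem~\ref{th:1} differs from one. A consistent stationary point would have the form $(\widehat\beta(\widehat\kappa),\widehat\kappa)$ with $\widehat\kappa\to\kappa$, so it too is excluded.

\section{Proof of Theorem \ref{th:2}}

Call a quantity negligible if it is $O\{(\log n)^{-m}\}$ for every $m$, in probability where appropriate. Negative powers of $L$ are negligible by \eqref{eq:growth}, and negligible terms are of smaller order than $\epsilon_u^2$. We may assume that $\int a(y)e^{-y}dy=1$.

\subsection{Reduction to an expectation on the lattice}

Let $\mathcal M$ be $u/n$ times the total score. Let $\overline{\mathcal M}$ be the same expression with $e_i$ replaced by $\bar e_i=\beta(q*Z)_i$ and $Q_{ii}$ replaced by $q_0$. Work on a compact rectangular neighbourhood of $\theta$.

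The term for site $i$ vanishes unless $X_k>u$, where $k=i$ in (a) and $k=i+(1,0)$ in (b). Each derivative of $\bar e_i$ in the parameters is bounded, uniformly on the neighbourhood, by $C\sum_{h\neq0}|h|^{-4}|Z_{i+h}-Z_i|$. By \eqref{eq:inc}, every moment of this bound, given $X_k=x\geq1$, is bounded uniformly in $x$. In particular, the third derivatives of $\overline{\mathcal M}$ are uniformly $O_p(1)$.

We have $e_i-\bar e_i=\beta E_i^TZ+p_i$. Apply the inequality $\sup\phi^2\leq C\int(\phi^2+\phi'^2)$ in the shape parameter, together with \eqref{eq:contrast} and Lemma~\ref{l:Q}(b). Given $X_k=x$, the suprema of $|e_i-\bar e_i|$ and of the norm of its gradient then have mean square at most
\[
C(\log n+\log x)^Cd_i^{-2}+C\sum_{j=0}^2\int(\partial^jp_i)^2\,d\kappa' .
\]
The average of $d_i^{-2}$ over $S$ is $O(1/L)$, and the average of the last term is negligible by Lemma~\ref{l:Q}(c). Also $|\partial^j(Q_{ii}-q_0)|\leq\|\partial^jE_i\|$. Integrate against $x^{-2}dx$ over $x>u$ and use the Cauchy--Schwarz inequality. This shows that $\nabla_\theta(\mathcal M-\overline{\mathcal M})$ is negligible, uniformly on the neighbourhood.

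Next, the first two derivatives of $\overline{\mathcal M}$ at $\theta$ differ negligibly from their means. To see this, truncate the sum $\sum_hq_h(Z_{i+h}-Z_i)$ and its derivatives at $|h|\leq M=n^{\alpha/4}$. The resulting error in $L^1$ is $O(M^{\kappa-2})$. Each truncated term has mean square $O(1/u)$, and \eqref{eq:mix} controls the covariances between sites more than $4M$ apart. The variance of the normalized sum is thus $O(uM^2/n+n^{-1})=O(n^{-\alpha/2})$.

\subsection{The effect of distant sites}

Place $k$ at the origin and take $W_0=0$. Use \eqref{eq:mecke} with $x=ue^y$, $y>0$. By the moment bounds above, dropping the indicator changes the normalized means by $O(u^{-1/2})$. We may therefore compute with a standard exponential variable $y$, independent of $W$ and $Z'$, with weights $a(y)$, and with
\[
Z_h=\ell+y+W_h-\gamma(h)+D_h,\qquad D_h=\{\gamma(h)-\ell+Y_h\}_+,\qquad Y_h=Z'_h-y-W_h .
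\]
For fixed $i$, put $\xi_i=\beta(q*D)_i$. We claim that
\begin{equation}\label{eq:xi}
\|\xi_i-\epsilon_u\|_2=o(\epsilon_u).
\end{equation}

Indeed, $\|Y_h\|_m\leq C_m\{1+\gamma(h)\}^{1/2}$ for all $m$. If $\gamma(h)\leq\ell/2$, Markov's inequality shows that $\|D_h\|_2$ and $\Prob(D_h>0)$ decay faster than any power of $\ell$, uniformly in $h$. For the other $h$, use $|D_h-\{\gamma(h)-\ell\}_+|\leq|Y_h|$. By Lemma~\ref{l:q}, these differences contribute $O(R^{-2-\kappa/2})$ in $L^2$. Finally, the same lemma and a Riemann sum give
\[
\beta\sum_hq_{h-i}\{\gamma(h)-\ell\}_+\sim\frac{(\kappa+2)^2}{2\pi}\int_R^\infty(x^\kappa-R^\kappa)x^{-3-\kappa}dx=\frac{\kappa(\kappa+2)}{4\pi R^2}=\epsilon_u .
\]
This proves \eqref{eq:xi}.

\subsection{Part (a)}

Let $v$ be the kernel $\beta q$ or one of its first or second partial derivatives in $\theta$, and put $\mu_v=\langle\widehat vf\rangle/\beta$. The spectral representation of $\gamma$ gives $-\sum_hv_h\gamma(h)=\mu_v$. With $G=\beta(q*W)_0$, we thus have
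\[
v^TZ=v^TW+\mu_v+v^TD,\qquad \bar e_0=G+1+\xi_0 .
\]
Here $\mathrm{cov}(G,v^TW)=v_0$, and $\mathrm{cov}(G,W_h)=-1$ for $h\neq0$. Also $\|v^TD\|_2\to0$, by dominated convergence.

A first derivative of the score term at the origin has the form
\[
\Psi_v=a(y)(\bar e_0\,v^TZ-v_0)-a'(y)\,v^TZ .
\]
Let $\phi(y)=\Es(v^TZ\mid y)$. Gaussian integration by parts gives
\[
\Es(G\,v^TD\mid y)=\sum_{h\neq0}v_h\Prob(D_h>0\mid y)=-\phi'(y)+O(1/u).
\]
Consequently,
\[
\Es\Psi_v=\int_0^\infty e^{-y}(a\phi-a\phi'-a'\phi)\,dy+\Es\{a(y)\,\xi_0\,v^TZ\}+O(1/u).
\]
The integrand is $-(e^{-y}a\phi)'$, so the integral vanishes. By \eqref{eq:xi}, $\Es\Psi_v=\epsilon_u\{\mu_v+o(1)\}$. For the two first derivatives of $\beta q$, the values $\mu_v$ are the components of $\mu$. Hence
\[
\nabla_\theta\overline{\mathcal M}(\theta)=\epsilon_u\{\mu+o_p(1)\}.
\]

A second derivative of the score term has the form $a(y)(v^TZ)(\tilde v^TZ)+\Psi_{\bar v}$, where $v$ and $\tilde v$ are first derivatives of $\beta q$ and $\bar v$ is a second derivative. Its mean tends to $\mathrm{cov}(v^TW,\tilde v^TW)+\mu_v\mu_{\tilde v}$, which is the corresponding entry of $H$. Taylor's theorem now gives, uniformly for $\theta'$ in the neighbourhood,
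\[
\nabla_\theta\mathcal M(\theta')=\epsilon_u\{\mu+o_p(1)\}+\{H+o_p(1)\}(\theta'-\theta)+O_p(\|\theta'-\theta\|^2).
\]
With probability tending to one, this gradient points outwards on the circle of radius $\epsilon_u^{1/2}$ about $\theta$, so the circle encloses a local minimizer. The expansion for consistent stationary points follows from the same display. For known $\kappa$ the estimating equation is linear in $\beta$, and $\mu_1/H_{11}=\beta/(1+\beta q_0)$.

\subsection{Part (b)}

Now $i=(-1,0)$ and $a_i'=0$, and the omitted sites form a negligible fraction $1/L$ of the grid. Since $-\beta(q*\gamma)_i=\langle\cos(i^T\omega)\rangle=0$, we have $\bar e_i=G+\xi_i$, where now $G=\beta(q*W)_i$. This variable has variance $\beta q_0$, and $\mathrm{cov}(G,W_h)=1(h=i)$. Gaussian integration by parts gives
\[
\Es(G\xi_i\mid y)=-\beta q_0\Prob(D_i>0\mid y),
\]
whose mean is $o(\epsilon_u^2)$. By \eqref{eq:xi}, $\Es\{a(y)(\bar e_i^2-\beta q_0)\}\sim\epsilon_u^2$. Hence
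\[
(u/n)\beta(\beta A-B)=\epsilon_u^2\{1+o_p(1)\},\qquad (u/n)\beta^2A=\beta q_0+o_p(1),
\]
and the result follows by division.

\section{Proofs of Theorem \ref{th:3} and the Proposition}

\subsection{The position of the low sites}

Put $R_n=(\log n)^{1/\kappa}$, and call $j\in S$ low if $X_j\leq b$. We show that, with probability tending to one, the following hold in every replicate, for every $i$ with $X_i>n^\alpha$ and $d_i\geq L^{1/2}$:
\begin{itemize}
\item[(i)] no low site lies within distance $cR_n$ of $i$;
\item[(ii)] at least $cR_n^2$ low sites lie within distance $CR_n$ of $i$.
\end{itemize}

By \eqref{eq:mecke}, $\Prob(Z_i-Z_j>x)\leq\Prob(\log V_j^i<-x)$. A Gaussian tail bound and a union bound over at most $n^2$ pairs show that, with probability tending to one,
\begin{equation}\label{eq:unif}
|Z_i-Z_j|\leq\gamma(i-j)+4\{\gamma(i-j)\log n\}^{1/2},\qquad i,j\in S,
\end{equation}
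in every replicate. This implies (i).

For (ii), let $\mathcal D$ be the lattice disc of radius $MR_n$ about $i$, with $M$ constant. It lies in $S$ for large $n$, by \eqref{eq:growth}. For a Poisson point $\varphi$, let $J(\varphi)$ count the sites of $\mathcal D$ at which $\varphi_j>b$. The number of sites of $\mathcal D$ that are not low is at most $\sum_\varphi J(\varphi)$, and $\int J\,d\nu=|\mathcal D|/b$.

If $J>x\geq1$, two of the counted sites are at least $cx^{1/2}$ apart. By \eqref{eq:nu} and \eqref{eq:chi}, $\nu(J>x)\leq C|\mathcal D|\exp(-c_0x^{\kappa/2})$ for some $c_0>0$ and all $x\geq0$. Take $\lambda=c_0|\mathcal D|^{\kappa/2-1}/2$, which tends to zero. As $J\leq|\mathcal D|$, we have $\lambda J\leq c_0J^{\kappa/2}/2$, and so
\[
\int(e^{\lambda J}-1)\,d\nu\leq\lambda|\mathcal D|/b+\lambda^2\int J^2e^{\lambda J}d\nu\leq\lambda|\mathcal D|(1/b+C\lambda).
\]
Chernoff's bound now gives
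\[
\Prob\Big\{\sum_\varphi J(\varphi)>\tfrac12(1+1/b)|\mathcal D|\Big\}\leq\exp(-c|\mathcal D|^{\kappa/2}).
\]
This is at most $n^{-2}$ if $M$ is large. Since $b>1$, a union bound proves (ii).

\subsection{Comparison of the two fields}

Construct both samples from the same copies of $X$, and let $\mathcal G$ be the $\sigma$-field of their common censored version. The weights, and the events (i) and (ii), are $\mathcal G$-measurable. Work on the event where (i), (ii) and the assumption on the weights hold. We may suppose that $\sum a_i>0$, since otherwise both estimates are undefined.

Consider a site and replicate with $a_i>0$. By (i) and Lemma~\ref{l:q}, $q_{j-i}>0$ at every low site when $n$ is large. With (ii), this gives
\begin{equation}\label{eq:low}
\sum_{j\text{ low}}q_{j-i}\geq cR_n^{-2-\kappa},\qquad\sum_{j\text{ low}}q_{j-i}^2\leq CR_n^{-6-2\kappa}.
\end{equation}
By Lemma~\ref{l:Q}(b),
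\begin{equation}\label{eq:l1}
\sum_{j\in S}|Q_{ij}-q_{j-i}|\leq L\|E_i\|\leq CL^{-\kappa/4},
\end{equation}
which is negligible. Thus \eqref{eq:low} also holds with $Q_{ij}$ in place of $q_{j-i}$.

Let $\Psi^{(k)}=\beta A^{(k)}-B^{(k)}$ be the estimating function for sample $k$ at the true parameter, and let $\sigma^2=\mathrm{var}(\log U)$. Given $\mathcal G$, the logarithms of the two samples have the same mean. Since $B$ is affine in these logarithms, only the conditional variances of the $(Qz)_i$ contribute to the following difference:
\begin{align*}
\Es(\Psi^{(1)}-\Psi^{(0)}\mid\mathcal G)&=\beta\sigma^2\sum a_i\Big\{\Big(\sum_{j\text{ low}}Q_{ij}\Big)^2-\sum_{j\text{ low}}Q_{ij}^2\Big\}\\
&\geq cR_n^{-4-2\kappa}\sum a_i .
\end{align*}
Hence, for a $\mathcal G$-measurable choice of $k$, $\Es(|\Psi^{(k)}|\mid\mathcal G)\geq cR_n^{-4-2\kappa}\sum a_i$.

By Theorem~8 of \citet{CW}, a non-zero polynomial $\Psi$ of degree at most two in a log-concave random vector satisfies $\Prob(|\Psi|\leq x\,\Es|\Psi|)\leq Cx^{1/2}$ for $x>0$, with $C$ universal. The density of $\log U$ is proportional to $\exp(-z-e^{-z})$ on a half-line, so it is log-concave. Applying the inequality conditionally on $\mathcal G$, we find that for each fixed $C$, with probability tending to one,
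\begin{equation}\label{eq:anti}
\textstyle\sum a_i=0\qquad\text{or}\qquad\max_k|\Psi^{(k)}|>C\eta_nR_n^{-4-2\kappa}\sum a_i .
\end{equation}

It remains to bound $A^{(k)}$. With probability tending to one, all the logarithms in the original and modified samples are at most $C\log n$ in absolute value. Write $(Qz)_i=\sum_jQ_{ij}(z_j-z_i)$. If $a_i>0$, then \eqref{eq:unif}, (i) and \eqref{eq:l1} give, for both samples,
\[
|(Qz)_i|\leq\sum_h|q_h|\left[\gamma(h)+4\{\gamma(h)\log n\}^{1/2}\right]+C(R_n^{-2-\kappa}+L^{-\kappa/4})\log n\leq C(\log n)^{1/2}.
\]
So $A^{(k)}\leq C\log n\sum a_i$. Now $|\widehat\beta^{(k)}-\beta|=|\Psi^{(k)}|/A^{(k)}$ and $R_n^{-4-2\kappa}/\log n=(\log n)^{-3-4/\kappa}$. By \eqref{eq:anti}, with probability tending to one at least one of the two errors exceeds the stated bound. This proves Theorem~\ref{th:3}.

\subsection{Proof of the Proposition}

The estimator uses only values above $u$, so once $u>b$ it is the same for all three fields. For each $h$ the two-site score is quadratic in $1/\gamma(h)$. Its coefficients are bounded, compactly supported functions of $(Z_i-\ell,Z_{i+h}-\ell)$.

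Differentiation of the bivariate max-stable distribution function shows that, on compact sets, the density of this pair is $u^{-1}\{1+O(1/u)\}$ times the limiting intensity. Under that intensity, integration by parts shows that the first derivative of the score at the true parameter has integral zero. The second derivative has a positive integral.

The covariance of two terms from the same replicate is $O(1/u)$, and by \eqref{eq:mix} it is also at most $C\exp(-c|i-j|^\kappa)$. The number of pairs is of order $n$, so sums multiplied by $u/n$ have variance $O(u\ell^{2/\kappa}/n)$. The error in estimating $1/\gamma(h)$ is therefore
\[
O_p\{u^{-1}+(u/n)^{1/2}\ell^{1/\kappa}\}.
\]
Take $u=n^{1/3}$. Since $\theta$ is a smooth function of the two values of $1/\gamma(h)$, the result follows.

\end{document}
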